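# Split-RaBitQ Revisited: One Chernoff Bound for the Prefix Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

Split-RaBitQ estimates the inner product of two unit vectors in $\mathbb R^D$ from the first $m$ bits of a randomly rotated sign code. Xu et al. proved that the estimate is unbiased and that, for $0<\epsilon\le\sqrt m/3$, its error exceeds $\epsilon/\sqrt m$ with probability at most $2e^{-c_1\epsilon^2}$. The difficulty is that the estimator is a ratio of sums of dependent variables, and their proof combines three concentration estimates on the sphere. We give a short, self-contained proof that needs none of these estimates. Once the denominator is cleared, the quantity to be bounded is a conditional expectation of a sum of independent variables, so Jensen's inequality and one Chernoff bound finish the argument. The proof covers the wider range $\epsilon\le\sqrt D$ with $c_1=1/(5\pi)$. For fixed $\epsilon$ and growing $D$, its constant tends to $1/\pi$, which is best possible.

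## 1 Introduction

Vector search systems use short codes held in memory to decide which vectors are worth reading from storage. Discarding a candidate on the evidence of its code calls for a bound on the estimation error. RaBitQ [2] supplies such a bound for a code of one bit per dimension. Split-RaBitQ, the quantizer in the RaBitQ-SSD system of Xu et al. [7], keeps only a prefix of that code in memory. Its guarantee, Theorem 3.1 of [7], states that the prefix estimator is unbiased and has a sub-Gaussian tail.

The proof in [7] is the only earlier proof of this tail bound that we know of. It derives the joint law of three inner products and controls each of them separately. Two are handled by concentration of Lipschitz functions on the sphere, and the third by a tail bound for a spherical coordinate. This machinery answers two obstacles: the estimator has a random denominator, and the rotated coordinates are dependent.

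In this paper, we remove both obstacles by exact identities before estimating any probability. Multiplying through by the denominator turns the tail event into the event that a single sum is positive. That sum is, up to a positive factor, the conditional expectation of a similar sum in independent Gaussian variables. Our contributions are as follows.

- We prove the theorem of [7] in full, using one Chernoff bound and no concentration theorem (§3, Appendices A.1–A.3).
- The same argument gives an explicit bound for every $\epsilon>0$. A separate observation shows that its constant is asymptotically optimal (Appendix A.4).

The argument combines a step from Dasgupta and Gupta [1] with a Gaussian comparison technique used by Tropp [4]. The unbiasedness argument is known [5, 6, 7] and is included for completeness. §4 details these debts.

## 2 Preliminaries

### 2.1 Split-RaBitQ and Its Error Bound

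Fix unit vectors $o,q\in\mathbb R^D$ and a prefix length $1\le m\le D$, written $D_m$ in [7]. Let $\beta:=\langle o,q\rangle$, and let $P$ be a uniformly (Haar) distributed orthogonal matrix. Put $x:=P^{-1}o$ and $s_i:=\operatorname{sign}(x_i)$; almost surely no $x_i$ is zero. The quantized vector and its prefix are

$$
\bar o:=\tfrac{1}{\sqrt D}\,P(s_1,\dots,s_D)^\top,\qquad
\bar o_m:=\tfrac{1}{\sqrt D}\,P(s_1,\dots,s_m,0,\dots,0)^\top ,
$$

and the prefix estimator is

$$
\widehat\beta_m:=\frac Dm\cdot\frac{\langle\bar o_m,q\rangle}{\langle\bar o,o\rangle}.
$$

Theorem 3.1 of [7] asserts that $\mathbb E\widehat\beta_m=\beta$ and that, for an absolute constant $c_1>0$,

$$
\Pr\Bigl\{|\widehat\beta_m-\beta|>\frac{\epsilon}{\sqrt m}\Bigr\}\le 2e^{-c_1\epsilon^2}
\qquad\text{for }0<\epsilon\le\sqrt m/3. \tag{1}
$$

When $D=1$ the estimator equals $\beta$, so we assume $D\ge2$.

### 2.2 The Estimator in Coordinates

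Write $q=\beta o+\gamma e$, where $\gamma:=\sqrt{1-\beta^2}$ and $e$ is a unit vector perpendicular to $o$ (any such vector if $\gamma=0$). With $z:=P^{-1}e$, the pair $(x,z)$ is a uniformly random orthonormal pair. Let $w_i:=1/m$ for $i\le m$ and $w_i:=0$ otherwise. Since $P$ preserves inner products,

$$
\widehat\beta_m=\frac{D}{\lVert x\rVert_1}\sum_{i=1}^D w_i\bigl(\beta|x_i|+\gamma s_iz_i\bigr). \tag{2}
$$

## 3 A Direct Analysis of Split-RaBitQ

### 3.1 Clearing the Denominator

For a threshold $t>0$, define

$$
a_i:=\beta\Bigl(w_i-\frac1D\Bigr)-\frac tD,\qquad
L:=\sum_{i=1}^D s_i\bigl(a_ix_i+\gamma w_iz_i\bigr). \tag{3}
$$

Since $s_ix_i=|x_i|$, Eq. (2) gives $L=(\widehat\beta_m-\beta-t)\lVert x\rVert_1/D$. Therefore

$$
\widehat\beta_m-\beta>t\iff L>0. \tag{4}
$$

Because of the signs, $L$ is in general neither convex nor continuous in $(x,z)$. It is linear once the signs are fixed, however. We can generate $(x,z)$ by orthonormalizing two independent Gaussian vectors, and *this does not change the signs of the first vector*. This observation lets us replace $x$ and $z$ in $L$ by the Gaussian vectors themselves.

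### 3.2 An Explicit Bound for the Prefix Code

**Theorem 3.1 (Prefix estimator, explicit form).** *Let $D\ge2$ and $1\le m\le D$. Then $\mathbb E\widehat\beta_m=\beta$, and for every $\epsilon>0$,*

$$
\Pr\Bigl\{|\widehat\beta_m-\beta|>\frac{\epsilon}{\sqrt m}\Bigr\}\le 2\exp\Bigl(-\frac{\epsilon^2}{\pi K}\Bigr),
\qquad K:=\Bigl(\frac{D}{D-1}\Bigr)^2+\frac{\epsilon^2}{D}.
$$

Appendix A contains the complete proof. If $\epsilon\le\sqrt D$, and in particular if $\epsilon\le\sqrt m/3$, then $K\le5$. Hence (1) holds with $c_1=1/(5\pi)$.

**Discussion.** The table lists the ingredients of the two proofs of the tail bound.

| Task | Proof in [7] | This proof |
|---|---|---|
| Dependence | Joint law of three inner products, by deferred decisions and an alignment step | Means of three Gram–Schmidt coefficients |
| Denominator | Lipschitz concentration on the sphere, and $\mathbb E\langle\bar o,o\rangle>0.79$ | No estimate needed |
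| Numerator | Lipschitz concentration again, and a spherical coordinate tail bound | Moment generating functions in one variable |
| Assembly | Union bound over three events, then two adjustments of constants | One Chernoff bound |

## 4 Related Work

**Vector quantization.** DRIVE [5] and RaBitQ [2] analyze the full-length estimator, $m=D$. EDEN [6, §4.2] allows a fixed set of rotated coordinates to be lost, and its one-bit case is the prefix estimator in vector form. It proves unbiasedness and bounds the mean squared error, with a leading factor $\pi/2$ that corresponds to our constant $1/\pi$. The tail bound (1) is due to Xu et al. [7], and the decomposition of $q$ in §2.2 follows [2, 7]. Loh and Lee [3] also prune with prefix codes, and carry RaBitQ's description of the error distribution over to any code determined by $P^{-1}o$. QJL [8] uses independent Gaussian projections and a deterministic scale, so its sign estimator meets neither of the obstacles in §1.

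**Probabilistic tools.** Clearing a random denominator before taking exponential moments is the device that Dasgupta and Gupta [1] use for the Johnson–Lindenstrauss lemma. Tropp [4, Theorem 5] compares a random orthonormal frame with a Gaussian matrix through the classical Bartlett (Gram–Schmidt) decomposition and Jensen's inequality. His theorem concerns convex functions and does not apply to $e^{\lambda L}$, so we borrow the method and use the invariance of the signs. Both lemmas in Appendix A are standard, and we prove them anyway. Our contribution is to combine these tools through Eqs. (4) and (5).

## 5 Conclusion

The error bound of Split-RaBitQ follows from one Chernoff bound for a sum of independent variables. Treating the numerator and the denominator together makes concentration on the sphere unnecessary. It also widens the range of $\epsilon$ and yields an explicit, asymptotically optimal constant.

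## A Analysis of the Prefix Estimator

Let $\mu_n$ be the expected Euclidean norm of a standard Gaussian vector in $\mathbb R^n$, so that $\mu_1=\sqrt{2/\pi}$. Let $\Phi$ be the standard normal distribution function.

### A.1 Gaussian Representation of the Rotated Pair

**Lemma A.1.** *Let $g,h$ be independent standard Gaussian vectors in $\mathbb R^D$. Apply Gram–Schmidt to write*

$$
g=rx,\qquad h=\xi x+\rho z,
$$

*with $x,z$ orthonormal and $r,\rho>0$. Then $(x,z)$ is a uniformly random orthonormal pair, and*

$$
\mathbb E[g\mid x,z]=\mu_D\,x,\qquad \mathbb E[h\mid x,z]=\mu_{D-1}\,z .
$$

*Moreover, $\kappa:=\mu_D/\mu_{D-1}\le D/(D-1)$.*

*Proof.* Apply an independent Haar orthogonal matrix to both $g$ and $h$. This preserves their joint law and fixes $(r,\xi,\rho)$, while it replaces $(x,z)$ by a uniform pair independent of $(r,\xi,\rho)$. Hence $(x,z)$ is itself uniform and independent of $(r,\xi,\rho)$.

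By definition, $\mathbb Er=\mu_D$. Given $g$, the coefficient $\xi=\langle h,x\rangle$ is standard normal and $\rho z$ is a standard Gaussian vector in $x^\perp$. Thus $\mathbb E\xi=0$ and $\mathbb E\rho=\mu_{D-1}$, and the two identities follow.

Finally, $(D-1)g$ is the sum of the $D$ vectors obtained from $g$ by zeroing one coordinate. The triangle inequality gives $(D-1)\mu_D\le D\mu_{D-1}$. ∎

### A.2 Exponential Moments of a Folded Gaussian

**Lemma A.2.** *If $G$ is standard normal, then $\mathbb Ee^{u|G|}\le e^{\mu_1u+u^2/2}$ for every real $u$.*

*Proof.* Completing the square gives

$$
\mathbb Ee^{u|G|}=2\Phi(u)\,e^{u^2/2}=\mu_1\,\Phi(u)/\Phi'(u).
$$

The left side increases with $u$, so $\Phi'/\Phi$ decreases and $\ln(2\Phi)$ is concave. Its tangent at $0$ is $\mu_1u$, so $2\Phi(u)\le e^{\mu_1u}$. ∎

### A.3 Proof of Theorem 3.1

*Unbiasedness.* Every term of Eq. (2) is bounded, since $\lVert x\rVert_1\ge1$. The pairs $(x,z)$ and $(x,-z)$ have the same law, so each $s_iz_i/\lVert x\rVert_1$ has mean $0$. The $D$ ratios $|x_i|/\lVert x\rVert_1$ are identically distributed and add up to $1$, so each has mean $1/D$. Hence $\mathbb E\widehat\beta_m=\beta\sum_iw_i=\beta$.

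*Error bound.* Let $t:=\epsilon/\sqrt m$, and take $a_i$ and $L$ from Eq. (3). Generate $(x,z)$ as in Lemma A.1 and set

$$
W:=\sum_{i=1}^D s_i\bigl(a_ig_i+\kappa\gamma w_ih_i\bigr).
$$

The signs $s_i$ are functions of $x$, so Lemma A.1 gives

$$
\mathbb E[W\mid x,z]=\mu_DL. \tag{5}
$$

They are also the signs of $g$. Hence $s_ig_i=|g_i|$, and $(s_ih_i)_{i\le D}$ is a standard Gaussian vector independent of $g$. Thus $W$ is a linear combination of $2D$ independent variables, $D$ folded Gaussian and $D$ Gaussian.

The numbers $w_i-1/D$ have sum $0$ and sum of squares $1/m-1/D$. It follows that $\sum_ia_i=-t$, and that the squared coefficients of $W$ add up to

$$
\sum_{i=1}^D\bigl(a_i^2+\kappa^2\gamma^2w_i^2\bigr)
=\beta^2\Bigl(\frac1m-\frac1D\Bigr)+\frac{t^2}{D}+\frac{\kappa^2\gamma^2}{m}\le\frac Km, \tag{6}
$$

because $\beta^2+\gamma^2=1$ and $\kappa\le D/(D-1)$. For every $\lambda>0$,

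$$
\Pr\{\widehat\beta_m-\beta>t\}
\;\le\;\mathbb Ee^{\lambda\mu_DL}
\;\le\;\mathbb Ee^{\lambda W}
\;\le\;\exp\Bigl(-\lambda\mu_1t+\frac{\lambda^2K}{2m}\Bigr).
$$

The first step is Eq. (4) with Markov's inequality. The second is Eq. (5) with the conditional Jensen inequality. The third factors the expectation by independence, applies Lemma A.2 and $\mathbb Ee^{uG}=e^{u^2/2}$, and then uses $\sum_ia_i=-t$ and Eq. (6).

At $\lambda=\mu_1tm/K$, the exponent equals $-\mu_1^2\epsilon^2/(2K)=-\epsilon^2/(\pi K)$. Replacing $q$ by $-q$ negates both $\widehat\beta_m$ and $\beta$, so the lower tail obeys the same bound. Adding the two tails proves the theorem. ∎

### A.4 Tightness of the Constant

This subsection is not needed for the theorem. It shows that no absolute constant $c_1>1/\pi$ is possible in (1), even if $D$ is assumed large.

Take $\beta=0$, fix $\epsilon>0$ and an integer $m\ge9\epsilon^2$, and let $D\to\infty$. In the notation of Lemma A.1, Eq. (2) becomes

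$$
\sqrt m\,\widehat\beta_m=\frac{D}{\lVert g\rVert_1}\cdot\frac r\rho\cdot\frac1{\sqrt m}\sum_{i=1}^m\Bigl(s_ih_i-\frac{\xi|g_i|}{r}\Bigr).
$$

By the law of large numbers, $\lVert g\rVert_1/D\to\mu_1$, $r^2/D\to1$ and $\rho^2/D\to1$ in probability. Both $\xi$ and $m^{-1/2}\sum_{i\le m}s_ih_i$ are standard normal, so $\sqrt m\,\widehat\beta_m$ converges in distribution to $N(0,\pi/2)$.

Thus (1) forces $\Phi(-\mu_1\epsilon)\le e^{-c_1\epsilon^2}$ for every $\epsilon>0$. Since $\ln\Phi(-\mu_1\epsilon)\sim-\epsilon^2/\pi$ as $\epsilon\to\infty$, we get $c_1\le1/\pi$. The constant $1/(\pi K)$ of Theorem 3.1 tends to this value whenever $D\to\infty$ and $\epsilon^2/D\to0$.
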